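# Sharp Limits of Fastest Distributed Consensus with Node Memory on Perfect and Complete $n$-ary Tree Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—With its fastest consensus weights, a perfect $n$-ary tree on $N$ nodes has spectral gap of order $1/N$ for fixed $n$. We determine how far this can be improved when every node runs the same real linear time-invariant filter, broadcasts one number per round, and the symmetric edge weights are optimized together with the filter. Speed is measured by the second largest eigenvalue modulus (*SLEM*) of the whole iteration.

Our main result is a lower bound that holds for all weights and any amount of memory. If a network is a bounded-degree tree on $N$ nodes, or contains one as a branch, then $1-SLEM\le 2^{-(\log_2\log_2N)^2+O(\log\log N)}$. We attain this bound on perfect and complete $n$-ary trees with between $2$ and $n$ children per internal node. For fixed $n$ and depth $m\to\infty$, the optimal gap is therefore $m^{-\log_2m+O(1)}$, and with $M\ge1$ registers it is $2^{-\Theta(m/M+\log^2m)}$. On perfect trees, the weights that are optimal without memory leave the gap exponentially small in $m$ under every such filter.

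## I. INTRODUCTION

Distributed averaging is a basic step in sensor fusion, load balancing and decentralized optimization. Xiao and Boyd [1] showed that its fastest symmetric weights solve a semidefinite program, known as the Fastest Distributed Consensus (FDC) problem. Jafarizadeh [2] solved this program on perfect and complete $n$-ary trees. He also considered such trees as branches of a larger network, following [3]. On a perfect tree the optimal weight is $1/(n+1)$, except on the edges at the root, where it is $2/(n+2)$. Even so, convergence is slow: for fixed $n$ the gap $1-SLEM$ is of order $1/N$.

The usual remedy is memory at the nodes. One additional register raises the gap to the order of its square root [4, 5]. Sarlette [6] and Yi, Chai and Zhang [7] proved that further taps do not help when only an interval containing the spectrum is known. Both papers also give numerical examples in which further taps do help on a known spectrum, and [7] proposes the study of longer memories on fixed graphs. Apers and Sarlette [8] choose the weights to cluster the spectrum for a polynomial filter. The quadratic lower bound of Olshevsky and Tsitsiklis [9] concerns rules without memory. To our knowledge, no earlier work determines what memory and weights can achieve together on trees.

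Trees are a natural case for this question. The stratification in [2] splits the weight matrix into nested blocks, one for each height of subtree. We show that these blocks produce a geometric sequence of small eigenvalues, each of which slows down every filter. Other weights can merge such eigenvalues into fewer groups, and the problem is how far this merging can go.

We solve this problem for a common time-invariant filter and one broadcast number per round. On a tree of bounded degree, every choice of weights leaves enough separated eigenvalues to force a time constant of at least $2^{(1-o(1))(\log_2\log_2N)^2}$. The bound is independent of the rest of the network, and explicit weights and filters attain it on $n$-ary trees. For fixed $n$, the best time constant on these trees is thus smaller than every power of $N$ and larger than every power of the diameter.

Several tools come from earlier work. Bounding simultaneous stabilization by a hyperbolic distance is due to Khargonekar and Tannenbaum [10], and gain margins are applied to consensus in [7]. We estimate the hyperbolic metric from three boundary points at a time, as Beardon and Pommerenke do [11]. Our weights follow the ruler pattern of hierarchical diffusion models [12], and treating strong edges first recalls strong-disorder renormalization [13]. Our filter is a conditionally stable loop in the sense of classical control [14]. The main new step is Lemma 4, which limits what a single gap in the spectrum of a weighted tree can accomplish.

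Section II describes the model and the tools. Section III states the results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES

We write $\lg=\log_2$. All vector norms are Euclidean, and $\|f\|_C$ is the norm of the restriction of $f$ to a set $C$.

### A. Distributed Consensus with Node Memory

Let $W$ be a real symmetric matrix with $W\mathbf 1=\mathbf 1$ whose off-diagonal entries vanish outside the edges of the network. The edge weights may have either sign. Put $L=I-W$. On a tree, symmetry is no restriction: it follows from $W\mathbf 1=\mathbf 1$ and $\mathbf 1^TW=\mathbf 1^T$ by induction from the leaves.

A *protocol with $M$ registers* gives each node $i$ a state $\xi_i\in\mathbf R^{M+1}$, consisting of one value and $M$ additional numbers, and updates it by

$$\xi_i(t+1)=A\xi_i(t)-\mathbf b\sum_jL_{ij}\,\mathbf c^T\xi_j(t).\tag{1}$$

The real matrix $A$ and the real vectors $\mathbf b,\mathbf c$ are common to all nodes, and $A$ has eigenvalue $1$. They may depend on the entire network. Node $j$ broadcasts the single number $\mathbf c^T\xi_j(t)$.

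The iteration matrix is $I\otimes A-L\otimes\mathbf b\mathbf c^T$. Delete one copy of $1$ from its eigenvalues, and let $\rho$ be the largest modulus of those remaining. This is the *SLEM* of the protocol, the criterion used in [2] and [7]. It is the rate at which the worst perturbation of the state is forgotten. We call the protocol *convergent* if $\rho<1$.

Diagonalizing $L$ gives one block for each eigenvalue $\lambda$ of $L$, with characteristic polynomial

$$\chi_\lambda(z)=\det(zI-A+\lambda\mathbf b\mathbf c^T)=\alpha(z)+\lambda\beta(z).\tag{2}$$

Here $\alpha$ is monic of degree $M+1$, $\alpha(1)=0$ and $\deg\beta\le M$. Every such pair $\alpha,\beta$ arises from a companion matrix $A$. The model therefore covers all recursions

$$x(t+1)=\sum_{j=0}^M(a_jI+b_jW)\,x(t-j),\qquad \sum_j(a_j+b_j)=1,$$

including those of [4–7]. The case $M=0$ is the FDC problem.

The model excludes node-dependent or time-varying filters, and messages with several numbers. The criterion also does not measure schemes that extract the average from a slowly converging trajectory. Such schemes can finish in finite time [15, 16].

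### B. Weighted Trees

For a forest $C$ with positive edge weights, $L_C$ is its Laplacian and

$$\mathcal E_C(f)=f^TL_Cf=\sum_{\{u,v\}\in C}w_{uv}\,(f(u)-f(v))^2 .$$

The norm of $L_C$ is at most twice the largest weighted degree.

For a tree $C$, let $\mu(C)$ be the least nonzero eigenvalue of $L_C$, with $\mu(C)=\infty$ for a single node. Let $r(C)$ be the largest sum of $1/w_e$ along a path. Then $r(C)$ is the best constant in $(f(u)-f(v))^2\le r(C)\,\mathcal E_C(f)$, and consequently

$$1/\mu(C)\le |C|\,r(C).\tag{3}$$

We use the Courant–Fischer and Weyl theorems and the following form of interlacing [17]. If $X'-X$ is positive semidefinite of rank at most $p$, then $\lambda_i(X)\le\lambda_i(X')\le\lambda_{i+p}(X)$, with eigenvalues in increasing order.

### C. Hyperbolic Metric

The complement of three or more points in the Riemann sphere carries a hyperbolic metric of curvature $-1$. By the Schwarz–Pick lemma, holomorphic maps between hyperbolic domains do not increase lengths. In particular, deleting more points increases the metric.

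Hempel [18] and Jenkins [19] proved that the density of this metric on $\mathbf C\setminus\{0,1\}$ is at least

$$\frac1{|\zeta|\,\big(\big|\ln|\zeta|\big|+c_0\big)},\qquad c_0=4.376\ldots\tag{4}$$

## III. MAIN RESULTS

Let $\delta_M$ be the supremum of $1-\rho$ over all weights and all protocols with at most $M$ registers. The value $M=\infty$ means that any finite number is allowed. Put

$$\Gamma(N,n)=(\lg\lg N)^2-(\lg\lg n)^2 .$$

Implied constants are absolute unless $n$ is said to be fixed.

### A. Perfect $n$-ary Tree Network

In a perfect $n$-ary tree of depth $m$, every internal node has $n$ children and all leaves have depth $m$. The *height* of a node is $m$ minus its depth.

**Theorem 1.** *On a perfect $n$-ary tree with $n\ge2$, $m\ge2$ and $N$ nodes, every $M\ge\lg N/\lg\lg N$, including $M=\infty$, satisfies*

$$\lg\frac1{\delta_M}=\Gamma(N,n)+O(\lg\lg N).$$

*This value is attained by giving the edges between heights $h-1$ and $h$ the weight*

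$$w_h=\frac1{4g^2n^g},\qquad g=\text{the largest power of two dividing }h.\tag{5}$$

The FDC weights do not come close to this value.

**Proposition 1.** *On a perfect $n$-ary tree with $n\ge2$, $m\ge5$ and the weights of [2], every convergent protocol satisfies*

$$1-\rho\le2\Big(1+\frac{\lg n}{15}\Big)^{-2(m-4)} .$$

Table 1 compares these bounds with the known rates.

| Weights | Registers | Best value of $1-SLEM$ | Source |
|---|---|---|---|
| FDC | $0$ | $\Theta(1/N)$ | [2] |
| FDC | $1$ | $\Theta(1/\sqrt N)$ | [2] with [4] |
| FDC | any number | at most $N^{-c}$, $c=c(n)>0$ | Proposition 1 |
| optimized | $M\ge1$ | $2^{-\Theta(m/M+\lg^2m)}$ | Corollary 1 |
| optimized | any number | $m^{-\lg m+O(1)}$ | Theorem 1 |

Table 1. Perfect $n$-ary trees with fixed $n$ and $m\to\infty$.

### B. Complete $n$-ary Tree Network

In a complete tree, as in [2], the number $n_i$ of children may depend on the level $i$. We assume that every $n_i\ge2$ and put $n=\max n_i$. Let $\theta=1$ if the tree is perfect, and $\theta=n$ otherwise.

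**Theorem 2.** *Consider such a tree with $N\ge4$ nodes. There is a nonnegative weight matrix such that, for every $M\ge1$, some protocol with these weights and at most $M$ registers has $\rho\le1-\delta$, where*

$$\lg\frac1\delta\le\Gamma(N,n)+\frac{70\lg N}{M}+O\big(\lg(2\theta)\lg\lg N\big).\tag{6}$$

*If the registers start at zero and $\bar x$ is the constant vector of the initial average, the node values satisfy*

$$\|x(t)-\bar x\|\le2\big(1+\ln(1/\delta)\big)(1-\delta)^t\,\|x(0)-\bar x\|.\tag{7}$$

The constants in the construction are large, so the improvement is asymptotic.

### C. Tree Branches

A tree is a *branch* of a network if it is joined to the rest of the network by a single edge. The following lower bound places no restriction on the rest of the network.

**Theorem 3.** *Let $T$ be any tree with $N\ge4$ nodes and degrees at most $n+1$, where $2\le n\le N$. On $T$, and on every network that has $T$ as a branch, every convergent protocol with $M$ registers satisfies*

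$$\lg\frac1{1-\rho}\ge\Gamma(N,n)-O(\lg\lg N)\tag{8}$$

*and*

$$\lg\frac1{1-\rho}\ge\frac{\lg(N/10)}{M+1}-1.\tag{9}$$

For the trees of Theorem 2 we have $m\le\lg N\le(m+1)\lg n$. Combining Theorems 2 and 3 therefore gives the tradeoff between memory and speed.

**Corollary 1.** *Fix $n$, and consider complete trees with $2\le n_i\le n$ and $m\to\infty$. Then $\delta_\infty=m^{-\lg m+O(1)}$. Moreover, $\lg(1/\delta_M)=\Theta(m/M+\lg^2m)$ uniformly in $M\ge1$.*

## IV. PROOFS OF MAIN RESULTS

Subsections A–C prove the lower bounds. Subsections D–F give the construction.

### A. Consequences of the Characteristic Polynomials

**Lemma 1.** *For a convergent protocol, zero is a simple eigenvalue of $L$, and all other eigenvalues have the same sign. The ratio of any two nonzero eigenvalues is at most $\big(\frac{1+\rho}{1-\rho}\big)^{M+1}$.*

*Proof.* The block belonging to the eigenvector $\mathbf 1$ is $A$, which has eigenvalue $1$. All other blocks therefore have their eigenvalues in $|z|\le\rho$. For each of these blocks, $\chi_\lambda$ is real and monic, so

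$$(1-\rho)^{M+1}\le\chi_\lambda(1)=\lambda\beta(1)\le(1+\rho)^{M+1}.$$

All three assertions follow. ∎

Replacing $(L,\mathbf b)$ by $(-L,-\mathbf b)$ leaves (1) unchanged. We may thus assume that $L$ is positive semidefinite. Let $\tau_0>\tau_1>\dots>\tau_J$ be its distinct nonzero eigenvalues.

**Lemma 2.** *If $t_0>\dots>t_k$ are eigenvalues of $L$ in $[2\tau_J,\tau_0/2]$, then*

$$\frac{1+\rho}{1-\rho}\ge\prod_{i=1}^k\Big(1+\frac1{15}\lg\frac{t_{i-1}}{t_i}\Big)^2 .$$

*Proof.* Fix $\rho'\in(\rho,1)$. On the disc $\{|z|>\rho'\}\cup\{\infty\}$, the rational function $R=-\alpha/\beta$ omits every $\tau_j$, because $R(z)=\tau_j$ implies $\chi_{\tau_j}(z)=0$. Also $R(1)=0$ and $R(\infty)=\infty$. The segment $[1,\infty]$ has hyperbolic length $\ln\frac{1+\rho'}{1-\rho'}$ in this disc. Its image is a path from $0$ to $\infty$ of at most this length in the complement of $\{\tau_0,\dots,\tau_J\}$.

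Apply the Möbius map $\zeta(\lambda)=(\lambda-\tau_J)/(1-\lambda/\tau_0)$. It sends $\tau_J$ to $0$ and $\tau_0$ to $\infty$, and the path now runs from $-\tau_J$ to $-\tau_0$. Moreover, $\zeta(t_i)/t_i\in[1/2,2]$.

Use (4) for each triple $0,\zeta(t_i),\infty$. Since $c_0+\ln2<5.1$, the density at $\zeta$ is at least

$$\frac1{|\zeta|\,\big(5.1+\min_i\big|\ln|\zeta|-\ln t_i\big|\big)} .$$

Along the path, $\ln|\zeta|$ crosses every interval $[\ln t_i,\ln t_{i-1}]$. Integrating in $\ln|\zeta|$, this interval contributes at least

$$2\ln\Big(1+\frac{\ln(t_{i-1}/t_i)}{10.2}\Big)\ge2\ln\Big(1+\frac1{15}\lg\frac{t_{i-1}}{t_i}\Big).$$

Sum over $i$ and let $\rho'\downarrow\rho$. ∎

### B. Gaps in the Spectrum of a Weighted Tree

Let $T$ have $N$ nodes, positive weights and degrees at most $\Delta=n+1$. For $\tau>0$ define

$$s(\tau)=\max_{o\in T}\ \min_{f(o)=1}\Big(\|f\|^2+\frac{\mathcal E_T(f)}\tau\Big).$$

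Informally, $s(\tau)$ is the largest number of nodes that are tied together at rate $\tau$. The definition gives

$$1\le s(\tau)\le N,\qquad s(\tau)\le s(\tau')\le\frac\tau{\tau'}\,s(\tau)\quad(\tau'\le\tau).\tag{10}$$

**Lemma 3.** *If a subtree $C$ has $\mu(C)\ge\tau/2$, then $|C|\le5s(\tau)$ and $r(C)\le4/\tau$.*

*Proof.* Let $\bar f$ be the mean of $f$ on $C$. Then $(f(u)-f(v))^2\le2\|f-\bar f\|_C^2\le4\mathcal E_C(f)/\tau$, which bounds $r(C)$.

Choose $o\in C$ so that each component of $C-o$ has at most $|C|/2$ nodes. A function $g$ supported on one such component has $\|g-\bar g\|_C^2\ge\|g\|^2/2$, and hence $\|g\|^2\le4\mathcal E_C(g)/\tau$. Summing over the components gives the same inequality for every $g$ on $C$ with $g(o)=0$. Thus, if $f(o)=1$,

$$\sqrt{|C|}\le\|f\|_C+\|1-f\|_C\le\|f\|+2\sqrt{\mathcal E_T(f)/\tau}\le\sqrt{5\big(\|f\|^2+\mathcal E_T(f)/\tau\big)} .$$

Minimize over $f$. ∎

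The next lemma shows that a gap in the spectrum, however wide, can do little more than square $s$. One eigenvalue is allowed inside the gap, so that the lemma applies to branches.

**Lemma 4.** *Let $0<\tau'<\tau$ and $D=(14\Delta)^3$. If $L_T$ has at most one eigenvalue in $(\tau',\tau)$, counted with multiplicity, then*

$$s(\tau')\le D\,s(\tau)^2 .$$

*Proof.* Write $s=s(\tau)$. By (10) we may assume that $\tau/\tau'>Ds$.

Call an edge *strong* if its weight is at least $\eta=\tau/(4\Delta)$, and *weak* otherwise. Let $F$ be the spanning forest of strong edges. Every forest $F'$ with $F\subseteq F'\subseteq T$ satisfies $L_T-\frac\tau2I\preceq L_{F'}\preceq L_T$. Weyl's theorem then gives

$$L_{F'}\text{ has at most one eigenvalue in }(\tau',\tau/2).\tag{11}$$

For a subtree $C$, let $\nu(C)\ge1$ be the number of eigenvalues of $L_C$ below $\tau/2$. If deleting $p-1$ edges splits $C$ into subtrees $C_1,\dots,C_p$, interlacing gives

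$$\nu(C)\ge\sum_i\nu(C_i)-(p-1).\tag{12}$$

In particular, $\nu$ is monotone under inclusion of subtrees.

*Step 1. A subtree $C$ of $F$ with $\nu(C)\le2$ has $|C|\le6\Delta s$ and $r(C)\le12\Delta/\tau$.*

For $\nu(C)=1$ this follows from Lemma 3. Otherwise, root $C$ and take a deepest node $v$ whose descendant subtree $P$, including $v$, has $\nu(P)\ge2$. The subtrees of its children have $\nu=1$. By (12), $C\setminus P$ is empty or has $\nu=1$. Lemma 3 therefore applies to every component of $C-v$, and

$$|C|\le1+5\Delta s\le6\Delta s,\qquad r(C)\le2(1/\eta+4/\tau)\le12\Delta/\tau .$$

*Step 2. Every component $C$ of $F$ has $\nu(C)\le2$.*

Suppose that $\nu(C)\ge3$, and root $C$. As long as the remaining tree has $\nu\ge3$, take a deepest node whose remaining descendant subtree has $\nu\ge3$, and cut that subtree off as a piece. If a nonempty remainder is left, join it to the last piece. It is adjacent to the top node of that piece.

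This partitions $C$ into $p\ge1$ subtrees with $\nu\ge3$. Each piece $P$ has a node whose removal leaves at most $\Delta$ subtrees with $\nu\le2$. Step 1 gives

$$|P|\le7\Delta^2s,\qquad r(P)\le2(1/\eta+12\Delta/\tau)=32\Delta/\tau .$$

By (3), $\mu(P)\ge\tau/(224\Delta^3s)>\tau'$. Restoring the edges between the pieces can only raise eigenvalues, so $L_C$ has at most $p$ eigenvalues in $[0,\tau']$. By (12) it has at least $2p+1$ eigenvalues below $\tau/2$. At least $p+1\ge2$ of them lie in $(\tau',\tau/2)$, which contradicts (11) for $F'=F$.

*Step 3. At most one weak edge has weight greater than $\gamma=200\Delta s\tau'$.*

Suppose that two do. Then $\gamma<\eta$. Add them to $F$ to obtain $F'$, and let $c$ be the number of components of $F$.

Each of the $c-2$ components $P$ of $F'$ consists of at most three components of $F$. Hence $|P|\le18\Delta s$ and $r(P)\le36\Delta/\tau+2/\gamma<11/\gamma$. By (3), $\mu(P)>\tau'$, so $L_{F'}$ has exactly $c-2$ eigenvalues in $[0,\tau']$.

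On the other hand, $\|L_{F'}-L_F\|<4\eta\le\tau/2$. Thus $L_{F'}$ has at least $c$ eigenvalues below $\tau/2$. This again contradicts (11).

*Step 4.* Add to $F$ the exceptional edge of Step 3, if there is one. For a node $o$, let $S$ be its component in the resulting forest. Then $|S|\le12\Delta s$. At most $\Delta|S|$ edges leave $S$, each of weight at most $\gamma$. Taking $f$ to be the indicator of $S$ for each $o$ gives

$$s(\tau')\le12\Delta s\,(1+200\Delta^2s)\le Ds^2.\qquad∎$$

### C. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Each edge $e$ of $T$, and the joining edge if there is one, is the only edge leaving some set $S$ of nodes. By Lemma 1, $w_e=\mathbf 1_S^TL\mathbf 1_S>0$. Subsection B therefore applies to $T$.

If $T$ is a branch, $L$ is obtained from $L_T\oplus L'$ by adding a positive semidefinite matrix of rank one. Here $L'$ is the Laplacian of the rest of the network, and $L'\mathbf 1=0$. Interlacing gives three facts, which are immediate when $T$ is the whole network:

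- $\|L_T\|\le\tau_0$;
- $\tau_J\le\mu(T)$;
- $L_T$ has at most one eigenvalue in each interval $(\tau_j,\tau_{j-1})$.

Testing with the indicator of one node, and applying Lemma 3 to $C=T$, we obtain

$$s(\tau)\le1+\tau_0/\tau\quad\text{for all }\tau,\qquad s(\tau)\ge N/5\quad\text{for }\tau\le2\tau_J.\tag{13}$$

By (10), $\tau_0/\tau_J\ge N/10$. Lemma 1 now gives (9).

To prove (8), put $y_j=\lg(Ds(\tau_j))$ and $g_j=\lg(\tau_{j-1}/\tau_j)$. By (10) and Lemma 4,

$$0\le y_j-y_{j-1}\le\min(g_j,\,y_{j-1}).\tag{14}$$

We need the elementary inequality

$$\lg(1+x)\,\lg Y\le\lg(1+xY)\qquad(0\le x\le1,\ Y>0).\tag{15}$$

With $k=\lg Y$, it says that $(1+x)^k\le1+x2^k$. For $k\ge1$ this follows from convexity in $x$. For $0\le k\le1$ it follows from $(1+x)^k\le1+x$, and for $k<0$ it is trivial.

Define $\psi(y)=(\lg(y/30))^2$, and write $y_j=(1+x)y_{j-1}$ with $0\le x\le1$. Then (14) and (15) give

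$$\begin{aligned}
\psi(y_j)-\psi(y_{j-1})&=\lg(1+x)\,\lg\frac{y_jy_{j-1}}{900}\\
&\le2\lg(1+x)\,\lg\frac{y_{j-1}}{15}\le2\lg\Big(1+\frac{g_j}{15}\Big).
\end{aligned}\tag{16}$$

Suppose first that no $\tau_j$ lies in $[2\tau_J,\tau_0/2]$. Take the last $j$ with $\tau_j>\tau_0/2$. Either $j=J$ or $\tau_{j+1}<2\tau_J$, so (13) and Lemma 4 give $N/5\le9D$. Then $\Gamma(N,n)=O(\lg\lg N)$, and (8) is trivial.

Otherwise, let $\tau_a>\dots>\tau_b$ be all the $\tau_j$ in that interval. We have $s(\tau_{a-1})\le3$ and $s(\tau_{b+1})\ge N/5$. By (10) and (14),

$$\lg D\le y_a\le2\lg(3D),\qquad\tfrac12\lg N\le y_b\le\lg(DN).$$

Consequently $\lg y_a=\lg\lg n+O(1)$ and $\lg y_b=\lg\lg N+O(1)$. Summing (16) and applying Lemma 2,

$$\lg\frac{1+\rho}{1-\rho}\ge\psi(y_b)-\psi(y_a)=\Gamma(N,n)+O(\lg\lg N).$$

This proves (8). ∎

*Proof of Proposition 1.* For $1\le h\le m-1$, consider a node of height $h-1$ together with its descendants. Let $\mu_h$ be the least Rayleigh quotient of $L$ among functions supported there. All edges involved have weight $w=1/(n+1)$.

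The minimizer $f$ can be taken positive. Placing $f$ on this subtree and $-f$ on a sibling subtree gives an eigenvector of $L$ with eigenvalue $\mu_h$.

Sum the eigenvalue equation over a node $v$ of the subtree and its descendants. This shows that $w\,(f(v)-f(\text{parent of }v))>0$, so $f$ increases towards the leaves.

Now add one more level, and copy the value of each leaf to its $n$ new children. The energy is unchanged. Every old node has $n$ children whose values are at least its own, so the squared norm grows by a factor of at least $n$. Hence $\mu_{h+1}\le\mu_h/n$.

It follows that $\mu_2,\dots,\mu_{m-2}$ lie in $[2\tau_J,\tau_0/2]$. Apply Lemma 2 to these eigenvalues. ∎

### D. The Weights and Their Spectrum

Consider a tree as in Theorem 2. Let $N_h$ be the number of nodes of height $h$, and put $\ell_h=\log_n(N_0/N_h)$. Then $\ell_0=0$ and $0<\ell_h-\ell_{h-1}\le1$. On a perfect tree, $\ell_h=h$. Define

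$$\sigma_0=\frac1{4\theta^3},\qquad\sigma_{k+1}=\frac{\sigma_k}{4\theta^2n^{2^k}} .$$

An edge between heights $h-1$ and $h$ is weighted as follows.

- If $(\ell_{h-1},\ell_h]$ contains an odd multiple of $2^k$, where $k\ge0$, the edge has *rank* $k$ and weight $\sigma_k/n$.
- If this interval contains no integer, the edge has rank $-1$ and weight $1/(2n)$.

On a perfect tree these are the weights (5). Every weighted degree is at most $3/4$, so $W$ is nonnegative.

Let $K$ be the least integer with $2^K>\ell_m$. Since $1\le\ell_m\le\log_nN$,

$$K\ge1,\qquad2^{K-1}\lg n\le\lg N.\tag{17}$$

**Lemma 5.** *With $B=8\theta^3$, every nonzero eigenvalue of $L$ lies in $\bigcup_{k=0}^K[\sigma_k/B,\ B\sigma_k]$.*

*Proof.* A *$k$-block* is a component of the forest of edges of rank less than $k$. The whole tree is a $K$-block.

A $(k+1)$-block is either a $k$-block or is *split* by one level of edges of rank $k$. A split block consists of an upper $k$-block $H$ and some lower $k$-blocks of a common size $S$. Let $Y$ be the bottom level of $H$. Each node of $Y$ is joined to $d$ lower blocks, where $n/\theta\le d\le n$. Since internal nodes have at least two children, $|H|\le2|Y|$.

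Let $h_0$ and $h_1$ be the bottom heights of the lower blocks and of $H$. These are the first heights at which $\ell_h$ reaches two consecutive multiples of $2^k$. Thus $\ell_{h_1}-\ell_{h_0}$ differs from $2^k$ by less than $1$, and equals $2^k$ on a perfect tree. Each node of $Y$ has $V=n^{\ell_{h_1}-\ell_{h_0}}$ descendants at height $h_0$, and $V\le dS\le2V-2$. Therefore

$$dS\ge n^{2^k}/\theta,\qquad dS+2\le2\theta n^{2^k}.\tag{18}$$

In a split block, write $\mathcal E_1,\mathcal E_2,\mathcal E_3$ for the energies of a function on the lower blocks, on the edges of rank $k$, and on $H$.

*Step 1. Every $k$-block $C$ with top node $o$ satisfies*

$$\|f-f(o)\|_C^2\le\mathcal E_C(f)/\sigma_k.\tag{19}$$

On a perfect tree a $0$-block is a single node. In general it has fewer than $2n$ nodes and depth less than $n$, and its edges have weight $1/(2n)$. In that case the left side is at most $4n^3\mathcal E_C(f)$. This proves (19) for $k=0$.

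For the induction step, only a split block needs attention. Let $v$ lie in a lower block with top node $o'$, and let $p\in Y$ be the parent of $o'$. Write

$$f(v)-f(o)=[f(v)-f(o')]+[f(o')-f(p)]+[f(p)-f(o)].$$

For $v\in H$, count $f(v)-f(o)$ as part of the third term. The three resulting vectors have squared norms at most $\mathcal E_1/\sigma_k$, $nS\,\mathcal E_2/\sigma_k$ and $(1+dS)\,\mathcal E_3/\sigma_k$. By the triangle and Cauchy–Schwarz inequalities, (18), and $n\le\theta d$,

$$\|f-f(o)\|_C^2\le\frac{2+dS+nS}{\sigma_k}\,\mathcal E_C(f)\le\frac{4\theta^2n^{2^k}}{\sigma_k}\,\mathcal E_C(f)=\frac{\mathcal E_C(f)}{\sigma_{k+1}} .$$

*Step 2. Every eigenvalue of a $(k+1)$-block is at most $4\theta^3\sigma_{k+1}$ or at least $\sigma_k/(8\theta)$.*

For a block that is not split, this follows from (19). Suppose that the block is split and has $q$ lower blocks.

The functions that vanish on $H$ and are constant on each lower block form a space of dimension $q$. By (18), their Rayleigh quotient is

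$$\frac{\sigma_k}{nS}\le\frac{\theta\sigma_k}{n^{2^k}}=4\theta^3\sigma_{k+1}.$$

The functions $f$ that vanish at the top nodes of all lower blocks form a space of codimension $q$. For such $f$, the squared norm on the lower blocks is at most $\mathcal E_1/\sigma_k$, and $\|f\|_Y^2\le\theta\mathcal E_2/\sigma_k$. With $o$ the top node of $H$, we have $|f(o)|\sqrt{|Y|}\le\|f\|_Y+\|f-f(o)\|_H$. Since $|H|\le2|Y|$,

$$\|f\|_H\le(1+\sqrt2)\,\|f-f(o)\|_H+\sqrt2\,\|f\|_Y .$$

Cauchy–Schwarz and (19) give $\|f\|_H^2\le8(\mathcal E_3+\theta\mathcal E_2)/\sigma_k$. The Rayleigh quotient of $f$ is therefore at least $\sigma_k/(8\theta)$. The Courant–Fischer theorem proves the claim.

*Step 3.* The Laplacian of the edges of rank at least $k+1$ has norm at most $3\sigma_{k+1}$. By Step 2 and Weyl's theorem, every eigenvalue of $L$ is at most $B\sigma_{k+1}$ or at least $\sigma_k/B$. This holds for each $0\le k<K$.

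Finally, the nonzero eigenvalues are at least $\sigma_K$ by (19), and at most $3/2\le B\sigma_0$. For a nonzero eigenvalue $\lambda$, the least $k$ with $\lambda\ge\sigma_k/B$ therefore also satisfies $\lambda\le B\sigma_k$. ∎

### E. The Filter

**Lemma 6.** *Let $\sigma_0>\dots>\sigma_K>0$ and $B\ge1$. Suppose that zero is a simple eigenvalue of $L$ and that all other eigenvalues lie in $\bigcup_k[\sigma_k/B,B\sigma_k]$. Put $R_k=\sigma_{k-1}/\sigma_k$ and $Z=400B$. For any integers $p_1,\dots,p_K\ge0$ there is a protocol with at most $\sum p_k$ registers that satisfies $\rho\le1-\delta$ and (7), where*

$$\frac1\delta\le Z^2\prod_{k=1}^KZ^2(p_k+1)^2R_k^{1/(p_k+1)}.\tag{20}$$

*Proof.* We build a loop gain whose modulus jumps across the gaps of the spectrum, and whose phase stays away from $\pi$ while its modulus passes each group of eigenvalues.

*Step 1. Construction.* Put $E=4B$ and $\omega_0=1/Z$. Call $k$ *active* if $p_k\ge1$ and $R_k>Z^2p_k^2$. For inactive $k$, put $\omega_k=\omega_{k-1}/R_k$ and $\phi_k=1$. For active $k$, put

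$$b_k=\frac{\omega_{k-1}}{Zp_k},\qquad a_k=b_k\Big(\frac{Z^2p_k^2}{R_k}\Big)^{1/(p_k+1)},\qquad\omega_k=\frac{a_k}{Zp_k},$$

$$\phi_k(u)=\Big(\frac{u+b_k}{u+a_k}\Big)^{p_k}.$$

Let $\delta=\omega_K/Z$. In both cases

$$\frac{\omega_{k-1}}{\omega_k}\le Z^2(p_k+1)^2R_k^{1/(p_k+1)},$$

which gives (20). In both cases we also have $\phi_k(0)=R_k\omega_k/\omega_{k-1}$, and hence

$$\frac{\omega_0}{\sigma_0}\prod_{j\le k}\phi_j(0)=\frac{\omega_k}{\sigma_k}.\tag{21}$$

For active $k$, we have $\delta<a_k<b_k<1$ and $\omega_k\le\omega_{k-1}/2$.

Each node passes the signal $(Lx(t))_i$ through a cascade of first-order sections, with $p_k$ sections for each active $k$. Such a section has one register $q$, and acts by

$$v_{\rm out}(t)=v_{\rm in}(t)+(b_k-a_k)\,q(t),\qquad q(t+1)=(1-a_k)\,q(t)+v_{\rm in}(t).$$

With $v(t)$ the output of the cascade, the node sets $x_i(t+1)=x_i(t)-(\omega_0/\sigma_0)\,v(t)$. This is a protocol of the form (1). Writing $u=z-1$, its characteristic polynomials are

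$$\chi_\lambda=u\prod_{k\text{ active}}(u+a_k)^{p_k}\cdot\big(1+\lambda Q(u)\big),\qquad Q(u)=\frac{\omega_0}{\sigma_0u}\prod_{k=1}^K\phi_k(u).\tag{22}$$

*Step 2. Estimates for the sections.* We use $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, and the fact that $\omega_j$ is at least halved at each active index.

If $|u|\le E\omega_k$, then

$$\sum_{j\le k}\Big|\ln\frac{\phi_j(u)}{\phi_j(0)}\Big|\le\sum_{j\le k\text{ active}}\frac{4p_j|u|}{a_j}=\sum_{j\le k\text{ active}}\frac{4|u|}{Z\omega_j}\le\frac{8E}Z=0.08.\tag{23}$$

If $|u|\ge\omega_k/E$, then

$$\sum_{j>k}|\ln\phi_j(u)|\le\sum_{j>k\text{ active}}\frac{4p_jb_j}{|u|}=\sum_{j>k\text{ active}}\frac{4\omega_{j-1}}{Z|u|}\le0.08.\tag{24}$$

Let $U=\{u:|1+u|\ge1-\delta\}$. For active $k$, the map $(u+b_k)/(u+a_k)$ sends $U$ into the disc whose diameter joins the two positive numbers

$$\frac{2-\delta-b_k}{2-\delta-a_k}\ge1-b_k\qquad\text{and}\qquad\frac{b_k-\delta}{a_k-\delta}\le\frac{b_k/a_k}{1-\delta/a_k} .$$

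Both $p_kb_k$ and $p_k\delta/a_k$ are at most $Z^{-2}$. Therefore, for every $k$,

$$0.99\le|\phi_k(u)|\le1.02\,\phi_k(0)\qquad(u\in U).\tag{25}$$

*Step 3. For every nonzero eigenvalue $\lambda$ and every $u\in U\setminus\{0\}$,*

$$|1+\lambda Q(u)|\ge1/2.\tag{26}$$

The following four cases cover all $u$.

(i) Suppose that $\omega_k/E\le|u|\le E\omega_k$ for some $k$. By (21), (23) and (24), $Q(u)=\omega_ke^\epsilon/(\sigma_ku)$ with $|\epsilon|\le0.16$. Since $u\in U$,

$$\frac{\operatorname{Re}u}{|u|}\ge-\frac\delta{|u|}-\frac{|u|}2\ge-0.015 .$$

Hence $|\arg Q(u)|\le\pi/2+0.18<2\pi/3$, and (26) holds for all $\lambda>0$.

(ii) Suppose that $E\omega_k<|u|<\omega_{k-1}/E$ for some $k\ge1$. Use (23) with index $k-1$ and (24) with index $k$. They give $Q(u)=\omega_{k-1}\phi_k(u)e^\epsilon/(\sigma_{k-1}u)$ with $|\epsilon|\le0.16$. By (21) and (25),

$$\frac{2B}{\sigma_{k-1}}\le|Q(u)|\le\frac1{2B\sigma_k}.$$

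Every eigenvalue is at least $\sigma_{k-1}/B$ or at most $B\sigma_k$. Thus $|\lambda Q(u)|\ge2$ or $|\lambda Q(u)|\le1/2$.

(iii) If $|u|>E\omega_0$, then (24) gives $|Q(u)|\le1/(2B\sigma_0)$, so $|\lambda Q(u)|\le1/2$.

(iv) If $|u|<\omega_K/E$, then (21) and (23) give $|Q(u)|\ge2B/\sigma_K$, so $|\lambda Q(u)|\ge2$.

*Step 4. Convergence.* For a nonzero eigenvalue $\lambda$, we have $\chi_\lambda(1)\ne0$, and the points $-a_k$ lie outside $U$. By (22) and (26), $\chi_\lambda$ has no root in $|z|\ge1-\delta$. The roots of $\chi_0$ are $1$ and the numbers $1-a_k$. Hence $\rho\le1-\delta$.

If the registers start at zero, the average of $x(t)$ is constant. The component of $x(t)$ along an eigenvector with eigenvalue $\lambda\ne0$ is its initial value multiplied by

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{z^{t+1}\,d\varphi}{(z-1)\big(1+\lambda Q(z-1)\big)},\qquad z=(1-\delta)e^{i\varphi},$$

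by inversion of the $z$-transform. On this circle, $|z-1|\ge\max(\delta,|\varphi|/\pi)$. By (26), the multiplier has modulus at most $2(1+\ln(1/\delta))(1-\delta)^t$. Since $L$ is symmetric, (7) follows. ∎

### F. Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Use the weights of Subsection D, and put $G_k=\lg R_k$, where $R_k=4\theta^2n^{2^{k-1}}$. By (17),

$$G_k\le5\cdot2^{k-1}\lg n\le5\cdot2^{k-K}\lg N .$$

Apply Lemmas 5 and 6 with

$$p_k=\min\Big(\lceil G_k\rceil,\ \big\lfloor2^{(k-K)/2}M/4\big\rfloor\Big).$$

Since $\sum_{j\ge0}2^{-j/2}<3.5$, we have $\sum_kp_k\le M$ and

$$\sum_{k=1}^K\frac{G_k}{p_k+1}\le\sum_{k=1}^K\Big(1+\frac{20\cdot2^{(k-K)/2}\lg N}M\Big)\le K+\frac{70\lg N}M .$$

Also $\lg(p_k+1)\le k+2+\lg\lg n$, so

$$\sum_{k=1}^K2\lg(p_k+1)\le(K+\lg\lg n)^2-(\lg\lg n)^2+5K .$$

By (17), $K+\lg\lg n\le\lg\lg N+1$. Finally, $\lg Z=O(\lg(2\theta))$. Taking logarithms in (20) gives (6). ∎

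*Proof of Theorem 1.* The lower bound on $\lg(1/\delta_M)$ is (8). The upper bound is (6) with $\theta=1$ and $\lceil\lg N/\lg\lg N\rceil$ registers. ∎

## V. CONCLUSION

For consensus with a common linear time-invariant filter and one broadcast number per round, we have found the optimal spectral gap on perfect $n$-ary trees up to a factor polynomial in $\log N$. The same holds on complete trees with a bounded number of children, at least two, per internal node. The lower bound covers all symmetric weights, all bounded-degree trees, and all networks that contain such a tree as a branch. Both bounds rest on the same fact: across one gap in the spectrum, the size of a strongly coupled group of nodes can be squared, and essentially no more.

The exponent of the remaining factor $(\log N)^{O(1)}$ is open, as is the best constant in the term $m/M$. It would also be interesting to know whether Lemma 4 has an analogue for planar networks.

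## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

[2] S. Jafarizadeh, "Fastest distributed consensus averaging problem on perfect and complete n-ary tree networks," arXiv:1005.2662, 2010.

[3] S. Jafarizadeh and A. Jamalipour, "Fastest distributed consensus problem on branches of an arbitrary connected sensor network," arXiv:1004.5094, 2010.

[4] S. Muthukrishnan, B. Ghosh and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory of Computing Systems*, vol. 31, 1998.

[5] B. N. Oreshkin, M. J. Coates and M. G. Rabbat, "Optimization and analysis of distributed averaging with short node memory," arXiv:0903.3537, 2009.

[6] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402, 2014.

[7] J.-W. Yi, L. Chai and J. Zhang, "Convergence rate of accelerated average consensus with local node memory: optimization and analytic solutions," arXiv:2110.09678, 2021.

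[8] S. Apers and A. Sarlette, "Accelerating consensus by spectral clustering and polynomial filters," arXiv:1503.01269, 2015.

[9] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[10] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[11] A. F. Beardon and Ch. Pommerenke, "The Poincaré metric of plane domains," *Journal of the London Mathematical Society* (2), vol. 18, 1978.

[12] B. A. Huberman and M. Kerszberg, "Ultradiffusion: the relaxation of hierarchical systems," *Journal of Physics A*, vol. 18, 1985.

[13] S.-K. Ma, C. Dasgupta and C.-K. Hu, "Random antiferromagnetic chain," *Physical Review Letters*, vol. 43, 1979.

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

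[15] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *Proceedings of the American Control Conference*, 2007.

[16] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," arXiv:1211.6324, 2012.

[17] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[18] J. A. Hempel, "The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky," *Journal of the London Mathematical Society* (2), vol. 20, 1979.

[19] J. A. Jenkins, "On explicit bounds in Landau's theorem II," *Canadian Journal of Mathematics*, vol. 33, 1981.
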